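\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.4in,right=1.4in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\an}[1]{\langle#1\rangle}
\newcommand{\trans}{^\top}
\newcommand{\err}{\operatorname{err}}
\newcommand{\proof}{\textbf{Proof.\ }}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Computing the positive diagonal scaling of a\\ nonnegative tensor to high relative accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
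\maketitle

\begin{abstract}
In this paper we compute the positive diagonal scaling of a nonnegative tensor to prescribed slice sums, whenever it exists, with a small relative error in every entry. For rational data the logarithms of the scaling factors are found within $\delta$ in time polynomial in the input length and $\log(1/\delta)$, although the scaled tensor may have doubly exponentially small entries. For real data, with $\exp$ and $\log$ counted as single operations, we reach the region of quadratic convergence of Newton's method in a number of operations that is polynomial in the dimensions and the number of positive entries, whatever the entries and slice sums are. Newton's method with the Armijo rule alone needs polynomially many steps for the doubly stochastic scaling of a rational matrix, but exponentially many to approach the scaling of certain $3$-mode tensors.
\end{abstract}

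\section{Introduction}

Write $\an{m}$ for $\{1,\ldots,m\}$ and $\|\cdot\|$ for the maximum norm. Let $d\ge2$, and let $\cB=[b_{i_1,\ldots,i_d}]$, $i_k\in\an{m_k}$, be a nonnegative tensor, given by the list of its $N$ positive entries. The entries whose $k$-th index equals $i$ form the $(k,i)$ \emph{slice}. We assume that every slice contains a positive entry. We are also given positive vectors $\s_k\in\R^{m_k}$, $k\in\an d$, with a common coordinate sum $S$. Put $n=m_1+\ldots+m_d$ and $\s=(\s_1,\ldots,\s_d)\in\R^n$. For $\y=(\x_1,\ldots,\x_d)\in\R^n$ let
$$\cB(\y):=[b_{i_1,\ldots,i_d}\,e^{x_{1,i_1}+\ldots+x_{d,i_d}}],\qquad F(\y):=f(\y)-\s\trans\y,$$
where $f(\y)$ is the sum of the entries of $\cB(\y)$.

Call $\cB$ \emph{scalable} if some $\cA=\cB(\y)$ has $(k,i)$ slice sum $s_{k,i}$ for all $k,i$. This happens exactly when some nonnegative tensor with the zero pattern of $\cB$ has these slice sums, and then $\cA=[a_{i_1,\ldots,i_d}]$ is unique \cite{Men68,BR89,FL89,Fri11}. Let $\U$ be the subspace defined by $\s_k\trans\x_k=0$, $k\in\an d$. Let $\V=\{\y\in\U:\cB(\y)=\cB\}$, and let $\V^\perp$ be its orthogonal complement in $\U$. Friedland \cite{Fri11} showed that for a scalable $\cB$ the restriction $f|\V^\perp$ has a unique minimal point $\bxi$, and that $\cB(\bxi)$ is a positive multiple of $\cA$. He proposed to find $\bxi$ by Newton's method with the Armijo rule, and expected this to beat Sinkhorn's algorithm even for matrices.

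Our purpose is to show that $\bxi$ and $\cA$ can indeed be found efficiently, and to determine how far Newton's method gets on its own. We measure accuracy by
$$\err(\y):=\max_{b_{i_1,\ldots,i_d}>0}\left|\log\frac{\cB(\y)_{i_1,\ldots,i_d}}{a_{i_1,\ldots,i_d}}\right|.$$
A \emph{real operation} is an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$.

\begin{theo}\label{main}
There are deterministic algorithms that decide whether $\cB$ is scalable and, if it is, do the following.
\begin{enumerate}
\item For real $\cB$ and $\s$, find a point $\y_0$ such that the Newton iterates for $F$ starting at $\y_0$ satisfy
$$\err(\y_k)\le2^{-2^k},\qquad k=0,1,2,\ldots.$$
The number of real operations used to decide scalability and to find $\y_0$ is bounded by a polynomial in $n$ and $N$ alone.
\item For rational $\cB$, $\s$ and $\delta\in(0,1)$, find a rational $\y$ with $\err(\y)\le\delta$. The running time on a Turing machine is polynomial in the input length and $\log(1/\delta)$.
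\end{enumerate}
\end{theo}

The Hessian of $F$ is singular, but all solutions of the Newton equations give the same tensor. The polynomials in the theorem do not depend on $d$.

\begin{corol}\label{cor}
Let $\cB$ be scalable and $0<\delta\le1/4$. The minimal point $\bxi$ can be found within $\delta$ by $\mathrm{poly}(n,N)\log\log(1/\delta)$ real operations. For rational data it can be found within $\delta$ in time polynomial in the input length and $\log(1/\delta)$.
\end{corol}

Polynomial algorithms are known for a weaker task, namely to make the error in the objective value or in the slice sums at most $\varepsilon$. See \cite{KK96} for matrices and \cite{SV19,BLNW20,FG23} for geometric programs that include tensor scaling. These bounds depend on the sizes of the entries. For matrices, Linial, Samorodnitsky and Wigderson \cite{LSW00} solve the weaker task in a number of operations polynomial in $n$ and $\log(1/\varepsilon)$, and \cite{DR24} extends this to frames.

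For rational matrices part 2 of Theorem \ref{main} follows from these results, because the positive entries of $\cA$ are at worst exponentially small. For $d\ge3$ it does not: by the next theorem, exponentially many digits may be needed. Hochbaum and Shanthikumar \cite{HS90} approximate the minimal point of a separable convex function, but their bound is polynomial in the largest minor of the constraint matrix, which can be exponential for $d=3$. (See also \cite{Chu16} on separable problems.) The convergence rate in \cite{Fri19} depends on the eigenvalues of the Hessian. To our knowledge, part 2 is new for $d\ge3$ and part 1 is new for all $d\ge2$.

We now turn to the method proposed in \cite{Fri11}. By the \emph{Armijo rule} we mean taking the largest step length among $1,\frac12,\frac14,\ldots$ that achieves a quarter of the decrease predicted by the linearization of $f$.

\begin{theo}\label{newton}
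Apply Newton's method to $f|\V^\perp$ in exact arithmetic, with $\y_0=0$ and step lengths in $[0,1]$.
\begin{enumerate}
\item Let $d=2$, let $\cB$ be scalable, and let $\s$ be an integer vector. Put $\Lambda=1+\log(f(0)/b_{\min})$, where $b_{\min}$ is the least positive entry of $\cB$. Use the Armijo rule. If $0<\delta<1$ and
$$k\ge16S^2\Lambda\,\bigl(S\Lambda+\log(3/\delta^2)\bigr),$$
then the corresponding positive entries of $\cB(\y_k)$ and $\cB(\bxi)$ differ by a factor of at most $e^\delta$.
\item For each $m\ge10$ there is a scalable $(2m+2)\times(2m+2)\times(m+1)$ tensor, with $4m+4$ positive entries of $O(m)$ bits and with prescribed integer slice sums at most $m+4$, for which $a_{1,1,1}=a_{2,2,1}>0$, but
$$\cB(\y_k)_{1,1,1}\ge4^m\,\cB(\y_k)_{2,2,1}\qquad\text{for all }k\le2^{m-9},$$
however the step lengths are chosen. Moreover, for this tensor there is a point $\y$ with $\err(\y)\ge2^{m-7}$ at which $F(\y)-\min F$ and all errors in the slice sums are at most $\exp(-2^{m-7})$.
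\end{enumerate}
\end{theo}

For doubly stochastic scaling $S$ is the order of the matrix, so the bound in part 1 is polynomial. Such bounds were known for Newton's method with a box constraint \cite{CMTV17,ALOW17}. Franks and Reichenbach \cite{FR21} showed that $3$-mode tensors can require exponentially large $\y$, which rules out methods with short steps. Our example also rests on exponential growth along a chain. It needs a different argument, because Newton steps can be exponentially long.

The algorithm of Theorem \ref{main} follows the plan of Tardos \cite{Tar86} for linear programming. We reduce the problem to one with short rational data, solve that approximately, fix one variable, and repeat. The variable we fix is the logarithm of an almost largest undetermined entry. After it is fixed, we discard the entries that have become constant and renormalize, so that smaller entries become visible.

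\section{Proof of the main theorem}

Functions of vectors, inequalities and the product $\circ$ are taken coordinatewise, and $\1$ is the vector of ones. For $J\subset\an N$ we write $u_J$ for the restriction of $u$ to $J$, with $\|u_\emptyset\|=0$.

Number the positive entries of $\cB$ from $1$ to $N$, and let $c\in\R^N$ be the vector of their logarithms. Let $M$ be the $n\times N$ incidence matrix of slices and positive entries. The positive entries of $\cB(\y)$ have logarithms $z=c+M\trans\y$, and its slice sums are $Me^z$. So we have to solve
\begin{equation}\label{prob}
z\in c+L,\qquad Me^z=\s,\qquad\text{where }L=M\trans\R^n.
\end{equation}
We treat (\ref{prob}) for an arbitrary integer matrix $M$. If it has a solution, then $Mq=\s$ for some positive $q$. Given such a $q$, the problem reads
\begin{equation}\label{prob2}
z\in c+L,\qquad e^z\in q+L^\perp.
\end{equation}
This says that $z$ is a critical point on $c+L$ of
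$$\Phi(z):=\sum_{i=1}^N(e^{z_i}-q_iz_i).$$
As $\Phi$ is strictly convex and tends to infinity with $\|z\|$, there is exactly one solution. We denote it by $z(L,c,q)$ and put $p(L,c,q)=e^{z(L,c,q)}$. These vectors depend only on the cosets $c+L$ and $q+L^\perp$. They are defined for any subspace $L$, provided that $q+L^\perp$ contains a positive vector.

A nonzero $g\in L$ is \emph{elementary} if its support is minimal. Let $\kappa(L)$ be the largest ratio $|g_i/g_j|$ of two nonzero coordinates of an elementary vector, with $\kappa(\{0\})=1$. We use three standard facts, for which see \cite{ENV22}.
\begin{itemize}
\item Every $v\in L$ has a \emph{conformal decomposition}. That is, it is a sum of at most $N$ elementary vectors $g$ such that $g_iv_i>0$ whenever $g_i\ne0$. In particular $|g_i|\le|v_i|$.
\item $\kappa(L^\perp)=\kappa(L)$.
\item If $L=M\trans\R^n$ and $D\ge1$ bounds the absolute values of all minors of the integer matrix $M$, then $\kappa(L)\le D$.
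\end{itemize}
Throughout, $H$ is an integer with $H\ge N\kappa(L)+1$. By Hadamard's inequality we can compute such an $H$ whose bit length is polynomial in that of $M$.

The first two lemmas are proximity estimates of a familiar kind \cite{CGST86,HS90,Ste89}. What matters for us is that their constants do not involve $c$ or $q$.

\begin{lemma}\label{sign}
Let $u,w,h\in\R^N$ and $J\subset\an N$. Suppose that $u_i$ and $w_i$ have the same sign for each $i$, that $u-h\in L$, and that $w$ is orthogonal to $\{v\in L:v_J=0\}$. Then $\|u\|\le H(\|h\|+\|u_J\|)$.
\end{lemma}

\proof Put $v=u-h$ and $\beta=\|h\|+\|u_J\|$, and let $g$ be a term of a conformal decomposition of $v$. We claim that $|v_i|\le\beta$ for some $i$ in the support of $g$. This is clear if the support meets $J$. Otherwise $g\trans w=0$, so $g_iw_i\le0$ for some $i$ in the support. Then $v_iu_i\le0$, and hence $|v_i|\le|v_i-u_i|=|h_i|$. The claim gives $\|g\|\le\kappa(L)\beta$. Therefore $\|u\|\le\|v\|+\|h\|\le(N\kappa(L)+1)\beta$. \qed

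\begin{lemma}\label{prox}
Let $z=z(L,c,q)$ and $p=e^z$.
\begin{enumerate}
\item If $z'=z(L,c',q)$, then $\|z-z'\|\le H\|c-c'\|$.
\item If $p'=p(L,c,q')$, then $\|p-p'\|\le H\|q-q'\|$.
\item If $c'$ agrees with $c$ outside $J$ and $p'=p(L,c',q)$, then $\|p-p'\|\le H\|(p-p')_J\|$.
\item If $c\le0$ and $0\le q\le\1$, then $\|p\|\le2H$.
\item If $z'$ minimizes $\Phi$ among the points of $c+L$ with $j$-th coordinate $\zeta$, then $\|z-z'\|\le H|z_j-\zeta|$.
\item Let $z'\in c+L$ with $\|z'-z\|\le1$, and let $\Delta$ be the Newton step for $\Phi|(c+L)$ at $z'$. Then $\|z'+\Delta-z\|\le2H\|z'-z\|^2$.
\end{enumerate}
\end{lemma}

\proof In each case write $p'=e^{z'}$. Then $z-z'$ and $p-p'$ have the same signs.

For 1 and 5, apply Lemma \ref{sign} with $u=z-z'$ and $w=p-p'$. In 1 take $h=c-c'$ and $J=\emptyset$. In 5 take $h=0$ and $J=\{j\}$, and note that both $p-q$ and $p'-q$ are orthogonal to $\{v\in L:v_j=0\}$.

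For 2 and 3, apply Lemma \ref{sign} to $L^\perp$, with $u=p-p'$ and $w=z-z'$. In 2 take $h=q-q'$ and $J=\emptyset$. In 3 take $h=0$. Here $w\in c-c'+L$ is orthogonal to every vector of $L^\perp$ that vanishes on $J$.

For 4, apply it to $L^\perp$ with $u=p-e^c$, $w=z-c$, $h=q-e^c$ and $J=\emptyset$. Since $\|h\|\le1$, we get $\|p\|\le H+1$.

For 6, put $v=z'-z$ and $\rho=e^{-v}-\1+v$, so that $\|\rho\|\le\|v\|^2$. The step is defined by $\Delta\in L$ and $p'\circ(\1+\Delta)\in q+L^\perp$. Let $u=\1+\Delta-e^{-v}=v+\Delta-\rho$. Then $w=p'\circ u=p'\circ(\1+\Delta)-p$ lies in $L^\perp$. Lemma \ref{sign} with $h=-\rho$ and $J=\emptyset$ gives $\|u\|\le H\|\rho\|$. Hence $\|v+\Delta\|\le(H+1)\|v\|^2$. \qed

The next lemma will allow us to truncate very negative coordinates of $c$.

\begin{lemma}\label{small}
Suppose that $c\le0$, that $0\le q\le\1$, and that
\begin{equation}\label{lpopt}
q\trans v\le0\quad\text{for every }v\in L\text{ such that }v_i\le0\text{ whenever }c_i=0.
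\end{equation}
Let $T\ge4H^2$ and $p=p(L,c,q)$. If $c_j\le-T$, then $p_j\le2N^2/T$.
\end{lemma}

\proof Let $z=\log p$. If $z_j\le-T/2$, then $p_j\le2/T$. Otherwise $v=z-c\in L$ has $v_j\ge T/2$, so some term $g$ of its conformal decomposition has $g_j\ge T/(2N)$. Every nonzero coordinate of $g$ then has absolute value at least $T/(2N\kappa(L))>2H$.

If $c_i=0$, then $v_i=z_i\le\log2H$ by Lemma \ref{prox}(4), so $g_i$ cannot be positive. By (\ref{lpopt}) we have $p\trans g=q\trans g\le0$. If $g_i<0$, then $z_i\le v_i\le g_i$, and so $p_i|g_i|\le|g_i|e^{-|g_i|}\le1$. It follows that $p_jg_j\le N$, which is the required bound. \qed

We need two known algorithms.
\begin{description}
\item[(LP)] A linear program with a rational constraint matrix, and with real right-hand side and objective, can be solved, or found infeasible or unbounded, in a number of real operations polynomial in the bit length of the matrix alone \cite{VY96,DNV20}. For rational data it can be solved in polynomial time \cite{Tar86}.
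\item[(CP)] Let $\Psi$ be a convex function on $\R^r$ whose values at rational points can be computed to any given absolute error in polynomial time. Suppose that $\Psi$ has a minimal point of Euclidean norm at most a given rational $R$. Then for rational $\varepsilon>0$ one can find in polynomial time a rational point at which $\Psi\le\min\Psi+\varepsilon$ \cite[Theorem 4.3.13]{GLS}.
\end{description}

\begin{lemma}\label{one}
Let $L\ne\{0\}$ be given by a rational basis. Let $c\in\R^N$, $q>0$ and $z=z(L,c,q)$, and let $\eta\in(0,1)$ be rational. One can find an index $j$ and a number $\zeta$ with $|\zeta-z_j|\le\eta$, in a number of real operations polynomial in the bit lengths of the basis, $H$ and $\eta$. If $c$ and $q$ are rational, this can be done in polynomial time, with $\zeta$ having a denominator $O(H^3/\eta)$.
\end{lemma}

\proof Let $T$ be the least power of $2$ with $T\ge100H^3/\eta$, and put $\theta=1/T$. The algorithm has four steps.

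\emph{Step 1: the size of the largest coordinate.} Use (LP) to compute
$$\mu=\min\{\|w\|:w\in q+L^\perp,\ w\ge0\},\qquad \tau=\inf\{\max_iu_i:u\in c+L\},$$
together with a minimizer $w$ of the first problem. If $\tau=-\infty$, then $L$ contains a negative vector $v$. In this case $w\trans v=q\trans v<0$, so $\mu>0$. Choose $\ell$ with $\log\mu\le\ell\le1+\log\mu$, taking $\ell=-\infty$ if $\mu=0$. Then $\sigma=\max(\tau,\ell)$ is finite. The vectors $e^z$ and $z$ are feasible for the two problems above, so
\begin{equation}\label{large}
\|e^z\|\ge e^{\sigma-1}.
\end{equation}

\emph{Step 2: normalization.} Use (LP) to maximize $q\trans u$ over $u\in c+L$ with $u\le\sigma\1$. This program is feasible because $\sigma\ge\tau$, and bounded because $q>0$. For an optimal $u$ put
$$c^0=u-\sigma\1,\qquad q^0=e^{-\sigma}w,\qquad p^0=p(L,c^0,q^0).$$
By (\ref{prob2}) we have $p^0=e^{-\sigma}e^z$. Also $c^0\le0$ and $0\le q^0\le\1$, and the optimality of $u$ gives (\ref{lpopt}) for $c^0,q^0$.

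\emph{Step 3: truncation and rounding.} Let $c^1=\max(c^0,-T\1)$. Choose vectors $\tilde c$ and $\tilde q$, whose coordinates are integer multiples of $\theta$, such that
$$-T\1\le\tilde c\le0,\quad\|\tilde c-c^1\|\le\theta,\qquad\theta\1\le\tilde q\le\1,\quad\|\tilde q-q^0\|\le2\theta.$$
For real data this takes $O(N\log T)$ operations, by bisection. Define
$$p^1=p(L,c^1,q^0),\qquad p^2=p(L,\tilde c,q^0),\qquad\tilde p=p(L,\tilde c,\tilde q).$$
All three vectors have norm at most $2H$ by Lemma \ref{prox}(4).

The vectors $c^0$ and $c^1$ have the same zero coordinates, so Lemma \ref{small} applies to both. On $J=\{i:c^0_i<-T\}$ it bounds both $p^0$ and $p^1$ by $2N^2\theta$. Parts 3, 1 and 2 of Lemma \ref{prox} now give, in this order,
\begin{equation}\label{three}
\|p^0-p^1\|\le2N^2H\theta,\qquad\|p^1-p^2\|\le2H^2\theta,\qquad\|p^2-\tilde p\|\le2H\theta.
\end{equation}
For the middle bound we used that $e^t$ has Lipschitz constant $2H$ on $t\le\log2H$.

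\emph{Step 4: the rounded problem.} Let $\tilde z=\log\tilde p$. Each term $e^t-\tilde q_it$ is nonnegative, and is at least $\theta|t|$ for $t<0$. The sum of these terms at $\tilde z$ is at most their sum at $\tilde c$, which is at most $N(1+T)$. Together with $\tilde z\le(\log2H)\1$, this gives $\|\tilde z\|\le2NT^2$.

Let $\varphi$ be the convex function with $\varphi(0)=1$ and $\varphi'(t)=\min(e^t,2H)$. By Gaussian elimination find a basis matrix $Z$ of $L$ that contains an identity submatrix of order $\dim L$. Define
$$\Psi(x)=\sum_i\varphi(u_i)-\tilde q\trans u,\qquad\text{where now }u=\tilde c+Zx.$$
Write $\tilde z=\tilde c+Z\tilde x$. The Euclidean norm of $\tilde x$ is at most $3N^2T^2$. We have $\varphi'(\tilde z)=\tilde p\in\tilde q+L^\perp$, and $\varphi'$ is nondecreasing with Lipschitz constant $2H$. Hence
$$\Psi(x)-\Psi(\tilde x)=\sum_i\int_{\tilde z_i}^{u_i}\bigl(\varphi'(t)-\tilde p_i\bigr)\,dt\ \ge\ \frac1{4H}\sum_i\bigl(\varphi'(u_i)-\tilde p_i\bigr)^2.$$
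Apply (CP) with $\varepsilon=\theta^2/(4H)$, and evaluate $\varphi'(u)$ within $\theta$. This gives a rational $\hat p$ with $\|\hat p-\tilde p\|\le2\theta$. The input of this step is rational, and its length is bounded in terms of the basis, $H$ and $\eta$ only. Its cost therefore does not depend on $c$ or $q$.

By (\ref{three}) and $N<H$, we have $\|\hat p-p^0\|\le4H^3\theta\le\eta/25$. Let $\hat p_j$ be a largest coordinate of $\hat p$. Since $\|p^0\|\ge1/e$ by (\ref{large}), both $\hat p_j$ and $p^0_j$ exceed $1/4$. Consequently
$$|\sigma+\log\hat p_j-z_j|\le4\eta/25,$$
and any $\zeta$ within $\eta/2$ of $\sigma+\log\hat p_j$ will do.

For rational data choose $\ell$ rational, and let $\zeta$ be a multiple of $\theta$. The three linear programs are then rational. The only other quantities needed are $\log\mu$, $\log\hat p_j$ and the numbers $e^{-\sigma}w_i\in[0,1]$. Each is needed only to an absolute error of order $\theta$, so the time is polynomial. \qed

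\begin{theo}\label{general}
Let $M$ be an integer $n\times N$ matrix, let $c\in\R^N$ and $\s\in\R^n$, and let $\delta\in(0,1)$ be rational. One can decide whether (\ref{prob}) has a solution $z$, and if so find $\y$ with $\|c+M\trans\y-z\|\le\delta$, in a number of real operations polynomial in the bit lengths of $M$ and $\delta$. If $c$ and $\s$ are rational, this can be done in polynomial time, with $\y$ rational.
\end{theo}

\proof Use (LP) to maximize $t$ subject to $Mq=\s$, $q\ge t\1$ and $t\le1$. A solution of (\ref{prob}) exists if and only if this program is feasible with positive value. In that case fix an optimal $q$, and put $\eta=\delta/(NH)$ and $r=\dim L$.

We construct indices $j_1,\ldots,j_r$ and numbers $\zeta_1,\ldots,\zeta_r$ such that
$$X_k=\{u\in c+L:\ u_{j_1}=\zeta_1,\ldots,u_{j_k}=\zeta_k\}$$
is an affine space of dimension $r-k$. Let $L_k$ be its direction space, and let $z^k$ minimize $\Phi$ on $X_k$. Thus $z^0=z$. The points $z^k$ with $k<r$ are used only in the analysis.

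Suppose that $X_k$ has been constructed and $k<r$. Let $E_k$ be the set of coordinates that are not constant on $X_k$. The other coordinates contribute a constant to $\Phi$ on $X_k$. So the restriction of $z^k$ to $E_k$ solves (\ref{prob2}) for the restrictions to $E_k$ of $L_k$, of any point of $X_k$, and of $q$. Every elementary vector of $L_k$ is elementary in $L$, so the same $H$ serves for this problem.

Lemma \ref{one} yields $j_{k+1}\in E_k$ and $\zeta_{k+1}$ with $|\zeta_{k+1}-z^k_{j_{k+1}}|\le\eta$. As $j_{k+1}\in E_k$, the space $X_{k+1}$ is nonempty and has dimension $r-k-1$. Lemma \ref{prox}(5) gives
$$\|z^{k+1}-z^k\|\le H\eta.$$
Finally $X_r$ consists of the single point $z^r$, and $\|z^r-z\|\le rH\eta\le\delta$. We obtain $z^r$ and $\y$ by solving linear equations.

A basis of $L_k$ is computed from $M$ and the indices $j_1,\ldots,j_k$, so its bit length is polynomial in that of $M$. This proves the bound on real operations.

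For rational data we must check that the numbers do not grow from round to round. Since $z(L,\log q,q)=\log q$, Lemma \ref{prox}(1) gives
\begin{equation}\label{size}
\|z\|\le\|\log q\|+H\|c-\log q\|.
\end{equation}
Each $\zeta_k$ has absolute value at most $\|z\|+2$ and denominator $O(H^3/\eta)$. A point of $X_k$ is computed directly from $M$, $c$ and $\zeta_1,\ldots,\zeta_k$. Hence one polynomial bounds the input lengths of all the rounds. \qed

\textbf{Proof of Theorem \ref{main}.} The incidence matrix $M$ has bit length $O(nN)$. For part 1, apply Theorem \ref{general} with $\delta=1/(4H)$ to obtain $\y_0$. Up to an additive constant, $F(\y)$ equals $\Phi(c+M\trans\y)$. So Newton steps for $F$ are Newton steps for $\Phi|(c+L)$. By Lemma \ref{prox}(6), the numbers $\varepsilon_k=2H\err(\y_k)$ satisfy $\varepsilon_0\le1/2$ and $\varepsilon_{k+1}\le\varepsilon_k^2$.

For part 2, compute a rational $c'$ with $\|c-c'\|\le\delta/(4H)$, and apply Theorem \ref{general} to $c'$ with accuracy $\delta/2$. By Lemma \ref{prox}(1), the resulting $\y$ satisfies $\err(\y)\le\delta/2+(H+1)\|c-c'\|\le\delta$. \qed

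\textbf{Proof of Corollary \ref{cor}.} Compute from $M$ a rational matrix $W$ of polynomial bit length such that $M\trans Wu=u$ for all $u\in L$. Define a linear map $\Gamma:L\to\V^\perp$ as follows. Write $Wu=(\x_1,\ldots,\x_d)$, replace each $\x_k$ by $\x_k-(\s_k\trans\x_k/S)\1$, and project the result orthogonally onto $\V^\perp$. The norm of $\Gamma$ is at most $2\sqrt n\,\|W\|$, independently of $\s$.

The tensor $\cB(\Gamma(z-c))$ is a multiple of $\cA$. So the gradient of $f$ at $\Gamma(z-c)$ is a multiple of $\s$, which is orthogonal to $\U$. Hence $\Gamma(z-c)=\bxi$, and
$$\|\Gamma(M\trans\y)-\bxi\|\le2\sqrt n\,\|W\|\err(\y)\qquad\text{for every }\y.$$
Both statements now follow from Theorem \ref{main}, since a Newton step costs $\mathrm{poly}(n,N)$ real operations. \qed

\section{Newton's method with the Armijo rule}

We keep the notation $M,L,c$ for the tensor $\cB$, and let $q$ be any solution of $Mq=\s$. Then $\1\in L$ and $q\trans\1=S$. The map $M\trans$ is a linear bijection from $\V^\perp$ onto
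$$L_0=\{u\in L:q\trans u=0\}.$$
Newton's method is invariant under linear changes of variables, so we may regard $f$ as the function $\sum_ie^{z_i}$ on $c+L_0$. At a point $z$, with $p=e^z$, the Newton direction $\Delta$ is determined by
\begin{equation}\label{dir}
\Delta\in L_0,\qquad p\circ(\1+\Delta)\in\lambda q+L^\perp\quad\text{for some }\lambda\in\R.
\end{equation}

\textbf{Proof of Theorem \ref{newton}, part 1.} For $d=2$ the matrix $M$ is totally unimodular. Thus every elementary vector of $L$ is a multiple of a vector with coordinates $0,\pm1$. Moreover, the polytope $\{q\ge0:Mq=\s\}$ has integer vertices and contains a positive point. So for each $i$ it has an integer point $q^i$ with $q^i_i\ge1$.

We first bound the Newton direction. Put $v=\1+\Delta\in L$, so that $q\trans v=S$. By (\ref{dir}) we have $\lambda S=\sum_ip_iv_i^2>0$. Write a conformal decomposition of $v$ as $\sum_l\gamma_lg^l$, where $\gamma_l>0$ and $g^l$ has coordinates $0,\pm1$. Then
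$$\lambda\,q\trans g^l=(p\circ v)\trans g^l>0.$$
The number $q\trans g^l=(q^1)\trans g^l$ is an integer, so it is at least $1$. Hence $\|v\|\le\sum_l\gamma_l\le q\trans v=S$, and $\|\Delta\|\le2S$.

Let $\nu=\sum_ip_i\Delta_i^2$, which equals $-p\trans\Delta$ by (\ref{dir}). For $0\le t\le1/(2S)$ we have $\|t\Delta\|\le1$, and therefore
$$f(z+t\Delta)\le f(z)-t\nu+t^2\nu\le f(z)-t\nu/2.$$
So the Armijo step length is at least $1/(4S)$, and $f$ decreases by at least $\nu/(16S)$.

Next we bound the sublevel set. If $u\in L_0$ and $f(c+u)\le f(c)$, then $u\le\Lambda\1$. From $(q^i)\trans u=0$ we also get $u_i\ge-(S-1)\Lambda$. Let $z^*=c+M\trans\bxi$ and $f^*=f(z^*)$. It follows that every iterate satisfies $\|z-z^*\|\le S\Lambda$.

We compare $\nu$ with $f(z)-f^*$ as in the analysis of the box-constrained method \cite{CMTV17,ALOW17}. Put $w=(z^*-z)/(S\Lambda)\in L_0$. We have $e^t\ge1+t+t^2/3$ for $|t|\le1$, and $p\trans w=-\sum_ip_i\Delta_iw_i$ by (\ref{dir}). Convexity then gives
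$$-\frac{f(z)-f^*}{S\Lambda}\ \ge\ f(z+w)-f(z)\ \ge\ \sum_ip_i\Bigl(\frac{w_i^2}3-\Delta_iw_i\Bigr)\ \ge\ -\frac34\nu.$$
Thus each step multiplies $f-f^*$ by at most $1-1/(16S^2\Lambda)$.

Finally, $e^{z^*}$ is orthogonal to $L_0$. With $u=z-z^*$ this gives
$$f(z)-f^*=\sum_ie^{z_i^*}(e^{u_i}-1-u_i).$$
If $\|u\|\ge\delta$, the right side is at least $b_{\min}e^{-(S-1)\Lambda}\delta^2/3$. Initially $f-f^*<b_{\min}e^\Lambda$. Hence $\|u\|<\delta$ for all $k$ in the stated range. \qed

\textbf{Proof of Theorem \ref{newton}, part 2.} For each $j=0,\ldots,m$ we take four positions and assign to them the following values of a vector $g$:
$$\begin{array}{ll}
(2j+1,\,2j+1,\,j+1),\quad(2j+2,\,2j+2,\,j+1)&\text{with value }2^j,\\[2pt]
(2j+1,\,2j+2,\,j'),\quad(2j+2,\,2j+1,\,m+1)&\text{with value }-2^j.
\end{array}$$
Here $j'=j$ for $j\ge1$, and $j'=m+1$ for $j=0$. These $4m+4$ positions form the support of $\cB$.

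A vector on this support has zero slice sums in the first two modes exactly when its values on the $j$-th group are $t_j,t_j,-t_j,-t_j$. The slices $(3,j)$ with $j\in\an m$ then impose $t_j=2t_{j-1}$, and the last slice sum vanishes automatically. So $L^\perp$ is spanned by $g$. Put $K=2^m$. Note that $g\trans\1=0$, $\|g\|=K$ and $\sum_i|g_i|<8K$.

Denote the positions $(1,1,1)$ and $(2,2,1)$ by $+$ and $-$, so that $g_+=g_-=1$. Let $I$ be the set of the other $h=4m+2$ positions. Let $q$ be the indicator vector of $I$, and put $\s=Mq$. The coordinates of $\s$ are positive integers, at most $m+4$. Since $q+tg>0$ for small $t>0$, every nonnegative tensor with this support is scalable. Its scaling has the form $q+tg$, so $a_+=a_-=t$. Define
$$b_+=K^{-2},\quad b_-=K^{-4},\quad b_{2m+1,2m+1,m+1}=\tfrac{63}{64},\quad b_{2m+1,2m+2,m}=\tfrac{64}{63},$$
and let the remaining positive entries be $1$. Put $\alpha=\log\frac{64}{63}$, so that $\frac1{64}<\alpha<\frac1{63}$. Then $\sum_{i\in I}c_i=0$ and $\sum_{i\in I}g_ic_i=-2K\alpha$.

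We show by induction that the iterates $z=z^k$ with $k\le K/512$ satisfy
\begin{equation}\label{inv}
\|z_I\|\le\alpha,\qquad e^{z_+}\le K^{-2},\qquad e^{z_--z_+}\le K^{-2}.
\end{equation}
This holds for $z^0=c$, and the last inequality is the assertion about the iterates.

Suppose that $z\in c+L_0$ satisfies (\ref{inv}), and put $p=e^z$. By (\ref{dir}), there are $\lambda,\mu$ with $p_i(1+\Delta_i)=\lambda q_i+\mu g_i$ for all $i$. The conditions $q\trans\Delta=g\trans\Delta=0$ become
$$\lambda P+\mu Q=h,\qquad\lambda Q+\mu R=0,$$
where
$$P=\sum_{i\in I}\frac1{p_i},\qquad Q=\sum_{i\in I}\frac{g_i}{p_i},\qquad R=\sum_{i=1}^N\frac{g_i^2}{p_i}.$$
As $\sum_{i\in I}z_i=0$, we have $h\le P\le h(1+\alpha^2)$. Also $|Q|\le9K$ and $R\ge1/p_-\ge K^4$. Since $K\ge2^{10}$, it follows that $Q^2/R\le81K^{-2}\le\alpha^2$. Hence $\lambda=h/(P-Q^2/R)$ and $\mu=-\lambda Q/R$ satisfy
$$|\lambda-1|\le\alpha^2,\qquad|\mu|\le10Kp_-.$$
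In particular $|\mu g_i|\le10K^{-2}\le\alpha^2$ and $|\mu|/p_+\le10/K\le1$. Now $\Delta_+=\mu/p_+-1$, and for $i\in I$
$$\Delta_i+z_i=(\lambda-1+\mu g_i)e^{-z_i}+(e^{-z_i}-1+z_i).$$
Therefore
\begin{equation}\label{step}
-2\le\Delta_+\le0,\qquad\|\Delta_I+z_I\|\le4\alpha^2\le\alpha/8.
\end{equation}

Assume (\ref{inv}) for $z^0,\ldots,z^{k-1}$, and let $t_0,\ldots,t_{k-1}$ be the step lengths. Put $\tau=\sum_lt_l\le k$ and $\theta=\prod_l(1-t_l)\le e^{-\tau}$. By (\ref{step}),
$$c_+-2\tau\le z^k_+\le c_+,\qquad z^k_I=\theta c_I+(1-\theta)\rho\quad\text{with }\|\rho\|\le\alpha/8.$$
This gives the first two inequalities of (\ref{inv}). It also gives
$$\sum_{i\in I}g_i(z^k_i-c_i)\ge(1-\theta)\bigl(2K\alpha-8K\cdot\alpha/8\bigr)=(1-\theta)K\alpha.$$
Since $g\trans(z^k-c)=0$, we obtain
\begin{align*}
(z^k_+-z^k_-)-(c_+-c_-)&=2(z^k_+-c_+)+\sum_{i\in I}g_i(z^k_i-c_i)\\
&\ge-4\tau+\tfrac12K\alpha\min(\tau,1).
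\end{align*}
The last expression is nonnegative, because $K\alpha>K/64\ge16$ and $\tau\le K/512$. This completes the induction.

It remains to find the point $\y$. Write the scaled tensor as $a=q+tg$. The equation $g\trans\log a=g\trans c$ reads
$$2\log t+\sum_{i\in I}g_i\log(1+tg_i)=-6\log K-2K\alpha.$$
Each term of the sum is nonnegative, so $t\le e^{-K\alpha}$. Multiply $a_+$ by $e^{K\alpha/2}$ and $a_-$ by $e^{-K\alpha/2}$. The change in the logarithms is orthogonal to $g$, so the new tensor is $\cB(\y)$ for some $\y$. For this point $\err(\y)=K\alpha/2\ge2^{m-7}$. Each slice sum changes by at most $te^{K\alpha/2}\le e^{-K\alpha/2}$, and
$$F(\y)-\min F=t\,(e^{K\alpha/2}+e^{-K\alpha/2}-2)\le e^{-K\alpha/2}.$$
\qed

\section{Remarks}

Part 1 of Theorem \ref{newton} confirms, in the worst case sense, the expectation of \cite{Fri11} for doubly stochastic scaling. Consider the $2\times2$ matrix with $b_{2,1}=4^{-m}$ and the other entries equal to $1$. Its scaling has $a_{1,2}=1/(1+2^m)$. In Sinkhorn's algorithm the $(1,2)$ entry equals $1/2$ after the first row normalization, and each later normalization replaces its value $t$ by at least $t/(1+t)$. So at least $2^{m-1}-1$ normalizations are needed to get this entry right within a factor of $2$. Newton's method with the Armijo rule needs $O(m^2)$ steps.

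In Theorem \ref{general} the input is the vector $c$ of logarithms. The theorem therefore applies to discrete multimarginal transport with an entropic penalty, where $-c$ is the cost divided by the regularization parameter. The number of real operations is independent of the costs, the marginals and that parameter.

The theorem also applies to maximum likelihood estimation in log-linear models with an integer design matrix. For example, take logistic regression with integer covariate vectors $u_i$ and labels $l_i\in\{0,1\}$. Let $M$ have the columns $(\mathbf e_i,0)$ and $(\mathbf e_i,u_i)$, where $\mathbf e_i$ is the $i$-th unit vector, and put $c=0$ and $\s=(\1,\sum_il_iu_i)$. Then (\ref{prob}) is the likelihood equation, and the last block of $\y$ is the vector of coefficients. If the $u_i$ span the space and the estimate exists, its first $k$ digits can be computed in time polynomial in $k$ and the input length.

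We have not tried to optimize the polynomials in Theorem \ref{main}. Theorem \ref{newton} leaves two questions open. Its upper bound is polynomial in $S$, and we do not know whether $S$ can be replaced by $\log S$. Its lower bound concerns the distance to the minimal point, and we do not know whether Newton's method with the Armijo rule always makes the errors in the slice sums of a tensor small in polynomially many steps.

\end{document}
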